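# An alternating linearization bundle method with optimal subgradient complexity for weakly convex problems with a nonconvex proximable term

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a sum $f+h$ that is bounded below, where $f$ is accessed through subgradients and $h$ through proximal points. For locally Lipschitz, weakly semismooth $f$ and proper, lower semicontinuous, prox-bounded $h$, we give an alternating linearization bundle method all of whose accumulation points are stationary. Neither convexity of $h$ nor a convexification threshold for $f$ is needed. If $f$ is globally Lipschitz and weakly convex, the method finds a $(\delta,\epsilon)$-stationary point in Goldstein's sense with $O(\delta^{-1}\epsilon^{-4})$ subgradients. We prove a matching lower bound in high dimension for small $\delta$ with $\log(1/\delta)$ at most a small multiple of $1/\epsilon$. It holds for convex $f$, for randomized methods, and for exact global proximal points with arbitrary parameters. Thus the order $\delta^{-1}\epsilon^{-3}$ known for convex $h$ cannot be attained for nonconvex $h$.

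**Keywords:** Bundle method; Alternating linearization; Nonconvex regularizer; Global convergence; Oracle complexity

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}\{F(x):=f(x)+h(x)\},\tag{1}$$

in which $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz and $h:\mathbb R^n\to(-\infty,\infty]$ is proper and lower semicontinuous (lsc), with computable proximal points. Both terms may be nonsmooth and nonconvex, as in the following examples.

*Example* 1 (Nonconvex constraints) If $h$ is the indicator $\iota_C$ of a closed set, its proximal points are projections. These are easy to compute for sparsity and rank constraints.

*Example* 2 (Nonconvex regularization of a nonsmooth loss) In robust sparse phase retrieval, $f(x)=\sum_i|\langle a_i,x\rangle^2-b_i|$, and $h$ is a multiple of $\|x\|_0$ or of $\sum_i|x_i|^{1/2}$.

Tang, Lv and Jian [1] combined Kiwiel's alternating linearization [2] with the redistributed bundle method [3]. Their main result [1, Theorem 4] states that the stability centers accumulate only at stationary points. It requires a convex $h$, a lower-$C^2$ function $f$ and a bounded level set. It also assumes that the convexification parameter ends above an unknown threshold, which the algorithm does not enforce. No rate is given.

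Much more is now known for convex $h$. For Lipschitz weakly convex $f$, Davis and Drusvyatskiy [4] and Liang et al. [5] reach near-stationarity with $O(\epsilon^{-4})$ subgradients, and Li and Pan [6] proved a matching deterministic lower bound. With a separate radius $\delta$, the order is $\delta^{-1}\epsilon^{-3}$. Buzaglo and Kornowski [7] attain this order, up to a logarithm, for Lipschitz $f$ under convex constraints; see [8] for composite problems and [9] for a lower bound. For nonconvex $h$, Liu et al. [10] and Xu et al. [11] use Moreau envelopes, with smoothness assumptions on the terms that are not proximable. Atenas and Solodov [12] remove smoothness from the asymptotic analysis of splitting methods, assuming locally Lipschitz, Clarke regular terms and bounded iterates.

We modify the method of [1] and prove three results.

1. Every accumulation point is stationary if $f$ is weakly semismooth on $\mathbb R^n$, $h$ is prox-bounded and $F$ is bounded below (Theorem 1).
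2. Let $f$ be $G$-Lipschitz and weakly convex, and let $F(x^0)-\inf F\le\Delta$. For small $\delta$ and $\epsilon$, the method finds a $(\delta,\epsilon)$-stationary point with
$$O\Big(\frac{G^3\Delta}{\delta\epsilon^4}\Big)\ \text{subgradients and}\ O\Big(\frac{G\Delta}{\delta\epsilon^2}\Big)\ \text{proximal points}$$
(Theorem 2).
3. No method with dimension-free bounds, even a randomized one, improves either order when $17\le\log_2(\Delta/(G\delta))\le2^{-16}G/\epsilon$ (Theorem 3).

The subgradient lower bound is the main contribution. For $\delta=\epsilon$, it shows that dropping convexity of $h$ changes the complexity from $\epsilon^{-4}$ to exactly $\epsilon^{-5}$.

Several tools are borrowed. We smooth $h$ as in [10, 11]. The null steps go back to Wolfe [13] and Mifflin [14], their count to Zhang et al. [15], and the bisection to [16, 17]. The lower bound uses the maximum function of [18] and the chains and random rotations of [19, 20]; chains of blocks also appear in [6, 9]. Its new part is a function $h$ that forces a convex $f$ to be explored one block at a time, and whose global proximal points cannot skip the ordinary blocks for any proximal parameter.

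Section 2 fixes the terminology, and Sect. 3 describes the method. Section 4 proves convergence and the upper bounds, and Sect. 5 the lower bounds. We write $B(x,r)$ for the closed Euclidean ball and $a_+=\max\{a,0\}$, taken componentwise for vectors.

## 2 Preliminaries

We use the following notions; see [21] for background.

- $\hat\partial h$ and $\partial h$ are the *regular* and *limiting subdifferentials*. If $v\in\hat\partial h(x)$ and $h(x+\tau d)\le h(x)+\tau\lambda$ for all small $\tau>0$, then $\langle v,d\rangle\le\lambda$.
- $\partial^cf$ is the *Clarke subdifferential*, and $\partial_\delta f(x):=\operatorname{conv}\bigcup_{z\in B(x,\delta)}\partial^cf(z)$ is the *Goldstein subdifferential*.
- A point $x$ is *stationary* if $0\in\partial^cf(x)+\partial h(x)$. For lower-$C^2$ $f$ and convex $h$, this means $0\in\partial F(x)$ [21, Corollary 10.9].
- A point $x$ is $(\delta,\epsilon)$-*stationary* if $\|s+v\|\le\epsilon$ for some $s\in\partial_\delta f(x)$ and $v\in\partial h(x)$. For convex constraints, this is the criterion of [7].
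- $f$ is *weakly semismooth* if, for all $x$ and $p$, the directional derivative $f'(x;p)$ exists and equals $\lim_{\tau\downarrow0}\langle g_\tau,p\rangle$ for every choice of $g_\tau\in\partial^cf(x+\tau p)$. Examples are lower-$C^2$ functions, differences of finite convex functions and locally Lipschitz semialgebraic functions [14, 22].
- $f$ is $\rho$-*weakly convex* if $f+\frac\rho2\|\cdot\|^2$ is convex.

**Assumption 1** The function $f$ is locally Lipschitz and weakly semismooth on $\mathbb R^n$. The function $h$ is proper and lsc, and $h+\frac{\mu_*}2\|\cdot\|^2$ is bounded below for some $\mu_*\ge0$. Moreover, $\inf F>-\infty$.

For $\mu>\mu_*$, let $e_\mu h(z)$ be the minimum of $h+\frac\mu2\|\cdot-z\|^2$, and let $\operatorname{prox}_\mu h(z)$ be the set of minimizers. This set is nonempty and compact, and $e_\mu h$ is finite and continuous [21, Theorem 1.25]. Every minimizer $y$ satisfies $\mu(z-y)\in\hat\partial h(y)$. Put

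$$\Phi_\mu:=f+e_\mu h\le F.$$

If $y\in\operatorname{prox}_\mu h(z)$ and $f(y)-f(z)\le G\|y-z\|$, then

$$F(y)\le\Phi_\mu(z)+G\|y-z\|-\tfrac\mu2\|y-z\|^2\le\Phi_\mu(z)+\frac{G^2}{2\mu}.\tag{2}$$

An *$f$-call* at $x$ returns $f(x)$ and one subgradient $g(x)\in\partial^cf(x)$. An *$h$-call* at $(z,\mu)$ returns $h(z)$, one point $y\in\operatorname{prox}_\mu h(z)$, and $h(y)$. The two selections are part of the problem data.

For $G,\Delta>0$ and $\rho\ge0$, let $\mathcal P(G,\rho,\Delta)$ be the class of problems (1), in any dimension and with a starting point $x^0$, such that $f$ is $G$-Lipschitz and $\rho$-weakly convex, $h$ is proper and lsc, and $F(x^0)-\inf F\le\Delta$. Since $h\ge\inf F-f$, these problems satisfy Assumption 1 for every $\mu_*>0$.

## 3 The alternating linearization bundle method

### 3.1 Motivation and framework

The two subproblems in [1, 2] share a stability center. We give each function its own: a center $z$ for $f$, and $y\in\operatorname{prox}_\mu h(z)$ for $h$. Let $v=\mu(z-y)$, let $\mathcal B$ be a finite bundle of slopes, and set

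$$\bar h=h(y)+\langle v,\cdot-y\rangle,\qquad \check f=f(z)+\max_{g\in\mathcal B}\langle g,\cdot-z\rangle .$$

The subproblems are

$$z^+=\arg\min\{\check f+\bar h+\tfrac\mu2\|\cdot-z\|^2\},\qquad y^+\in\arg\min\{\bar f+h+\tfrac\mu2\|\cdot-y\|^2\},$$

where $\bar f=f(z)+\langle s,\cdot-z\rangle$ is the aggregate linearization from the first subproblem. The second is solved only when $z^+$ is accepted.

### 3.2 The bundle and the line search

By duality, $s$ minimizes $\|\cdot+v\|$ over $\operatorname{conv}\mathcal B$, and

$$z^+=z+p=y-s/\mu,\qquad p:=-(s+v)/\mu.\tag{3}$$

Hence the second subproblem says that $y^+\in\operatorname{prox}_\mu h(z^+)$. A *descent step* is taken if

$$f(z+p)\le f(z)+\langle s,p\rangle+\tfrac\mu4\|p\|^2.\tag{4}$$

Otherwise, a *null step* finds $g=g(z+\tau p)$ with $\tau\in(0,1]$ and

$$\langle g-s,p\rangle\ge\tfrac\mu8\|p\|^2.\tag{5}$$

The search starts with the interval $[0,1]$ and tests $\tau=1$. While (5) fails, it tests the midpoint of the current interval and keeps a half on which $\psi(\tau):=f(z+\tau p)$ has the larger increment.

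### 3.3 The algorithm

**Algorithm 1** (Input: $x\in\operatorname{dom}h$, $\mu>\mu_*$, $\epsilon>0$, $M>0$)

*Step* 0. (*Initialization*). Set $z=x$.

*Step* 1. (*New center*). Compute $y\in\operatorname{prox}_\mu h(z)$ and $v=\mu(z-y)$. If $F(y)>\Phi_\mu(z)+M$, abort. Otherwise set $\mathcal B=\{g(z)\}$.

*Step* 2. (*Stopping criterion*). Compute $s$ and $p$. If $\|s+v\|\le\epsilon$, return $y$.

*Step* 3. (*Descent test*). If (4) holds, replace $z$ by $z+p$ and go to Step 1.

*Step* 4. (*Null step*). Find $g$ satisfying (5). Replace $\mathcal B$ by any subset of $\mathcal B\cup\{s,g\}$ containing $s$ and $g$, and go to Step 2.

**Algorithm 2** Choose $x^0\in\operatorname{dom}h$, $\mu_0>\mu_*$, $M>0$ and positive tolerances $\epsilon_k\downarrow0$. Put $\mu_k=2^k\mu_0$. For $k=0,1,\dots$:

*Step* 1. Run Algorithm 1 with input $(x^k,\mu_k,\epsilon_k,M)$.

*Step* 2. Compute a point of $\operatorname{prox}_{\mu_j}h(x^k)$ for each $j\le k$.

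*Step* 3. Let $x^{k+1}$ minimize $F$ among $x^k$, the points of Step 2, and all points $y$ computed in Step 1.

**Lemma 1** *Under Assumption 1, the line search is finite. If $f$ is $\rho$-weakly convex, it uses at most $\Lambda_\mu:=1+\lceil\log_2\max\{1,4\rho/\mu\}\rceil$ $f$-calls, including the call at $z+p$.*

*Proof* Put $\lambda=\langle s,p\rangle+\frac\mu8\|p\|^2$. Since (4) fails, every interval $[a,b]$ of the search satisfies

$$\frac{\psi(b)-\psi(a)}{b-a}\ge\psi(1)-\psi(0)>\lambda+\tfrac\mu8\|p\|^2.\tag{6}$$

Every positive endpoint has been tested. Suppose that the search is infinite, and let the intervals shrink to $\tau^*$. Either $b=\tau^*$ eventually, or weak semismoothness shows that the right derivative of $\psi$ at $\tau^*$ is at most $\lambda$. The same alternative holds for $a$ and the left derivative. Thus $\psi(b)-\psi(a)\le(\lambda+o(1))(b-a)$, contradicting (6).

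For weakly convex $f$, the number $\langle g(z+bp),p\rangle$ is at least the quotient in (6) minus $\frac\rho2(b-a)\|p\|^2$. So (5) holds at $b$ once $4\rho(b-a)\le\mu$. □

**Lemma 2** *Under Assumption 1, Algorithm 1 has the following properties.*

(i) *A descent step lowers $\Phi_\mu$ by at least $\frac\mu4\|p\|^2=\frac14\|s+v\|\,\|p\|$.*

(ii) *If $\|g(\cdot)\|\le G$ on $B(y,\max\{\|v\|,G\}/\mu)$, then all subgradients entering the bundle at the current center are taken in this ball.*

(iii) *If the subgradients entering the bundle at a center have norm at most $G$, then at most $\lceil1100G^2/\epsilon^2\rceil$ null steps occur there.*

(iv) *The algorithm returns or aborts after finitely many calls.*

*Proof* (i) We have $e_\mu h(z+p)\le e_\mu h(z)+\langle v,p\rangle+\frac\mu2\|p\|^2$. Add (4) and use (3).

(ii) The ball contains $z$, and it contains $z+p=y-s/\mu$ whenever $\|s\|\le G$. The claim follows by induction.

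(iii) Write $d=s+v$, and let $d^+$ be its value after a null step. By (5), $\langle g-s,d\rangle\le-\|d\|^2/8$, so $\|d\|\le16G$. With $\tau=\|d\|^2/(256G^2)\le1$,

$$\|d^+\|^2\le\|d+\tau(g-s)\|^2\le\|d\|^2-\tfrac\tau4\|d\|^2+4G^2\tau^2\le\|d\|^2-\frac{\|d\|^4}{1100G^2}.$$

Hence each null step raises $\|d\|^{-2}$ by at least $1/(1100G^2)$.

(iv) During null steps $\|p\|$ does not increase, so the subgradients are bounded and (iii) applies. Each descent step lowers $\Phi_\mu$ by at least $\epsilon^2/(4\mu)$. Finally, $\Phi_\mu(z)\ge\inf F-M$ at every center where the run does not abort. □

## 4 Convergence

We first prove the extension of [1, Theorem 4]. Step 2 of Algorithm 2 is what allows $h$ to be discontinuous on its domain.

**Theorem 1** *Under Assumption 1, every accumulation point $\bar x$ of the sequence $\{x^k\}$ of Algorithm 2 is stationary, and $F(x^k)\downarrow F(\bar x)$. In particular, if $x^k$ changes only finitely often, its last value is stationary.*

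*Proof* Let $x^k\to\bar x$ along an index set $\mathcal K$, and let $F^*=\lim F(x^k)$. Lower semicontinuity gives $F(\bar x)\le F^*$. Let $G$ be a Lipschitz constant of $f$ on $B(\bar x,3)$.

Suppose that $\mu>\mu_0$, $z\in B(\bar x,1)$, $\Phi_\mu(z)\le F(x^0)$ and $y\in\operatorname{prox}_\mu h(z)$. Then

$$\tfrac{\mu-\mu_0}2\|y-z\|^2\le\Phi_\mu(z)-\Phi_{\mu_0}(z)\le C:=F(x^0)-\min_{B(\bar x,1)}\Phi_{\mu_0}.\tag{7}$$

For all large $\mu$, uniformly in such $z$, it follows that $y\in B(\bar x,2)$ and that (2) holds.

Fix a large $j$. For large $k\in\mathcal K$, Steps 2 and 3 and inequality (2) give

$$F^*\le\Phi_{\mu_j}(x^k)+\frac{G^2}{2\mu_j}\le f(x^k)+h(\bar x)+\frac{\mu_j}2\|x^k-\bar x\|^2+\frac{G^2}{2\mu_j}.$$

Letting $k\to\infty$ in $\mathcal K$ and then $j\to\infty$, we obtain $F^*=F(\bar x)$.

Suppose that $\bar x$ is not stationary. Then there is $\zeta\in(0,1)$ such that

$$\|s+v\|>\zeta\quad\text{if } s\in\partial_\zeta f(\bar x),\ v\in\hat\partial h(y),\ \|y-\bar x\|\le\zeta,\ |F(y)-F^*|\le\zeta.\tag{8}$$

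Indeed, otherwise we could let $\zeta\to0$ and use upper semicontinuity of $\partial^cf$ to find $s\in\partial^cf(\bar x)$ with $-s\in\partial h(\bar x)$.

Choose $k\in\mathcal K$ so large that, with $\mu=\mu_k$, we have $\|x^k-\bar x\|\le\zeta/8$, $\epsilon_k\le\zeta$, $G^2/(2\mu)\le M$, and

$$\sqrt{\frac{2C}{\mu-\mu_0}}+\frac G\mu\le\frac\zeta8,\qquad F(x^k)-F^*+\frac{G^2}{2\mu}<\frac{\zeta^2}{16}.$$

Let $z\in B(\bar x,\zeta/2)$ be a center of the $k$th run. By (7) and Lemma 2(ii), all aggregates at $z$ lie in $\partial_\zeta f(\bar x)$, and $\|p\|\le\zeta/8$. Also,

$$F^*\le F(x^{k+1})\le F(y)\le\Phi_\mu(z)+\frac{G^2}{2\mu}\le F(x^k)+\frac{G^2}{2\mu}.\tag{9}$$

Thus the run does not abort at $z$, and by (8) it does not return there. It takes a descent step, which lowers $\Phi_\mu$ by at least $\zeta\|p\|/4$.

Suppose that all centers up to $z$ lie in $B(\bar x,\zeta/2)$. By (9), the total decrease of $\Phi_\mu$ up to $z$ is less than $\zeta^2/16$. Hence $\|z-x^k\|<\zeta/4$, and the next center also lies in $B(\bar x,\zeta/2)$. By induction the run is infinite, contrary to Lemma 2(iv). □

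**Theorem 2** *Consider a problem in $\mathcal P(G,\rho,\Delta)$.*

(i) *Let $0<\epsilon\le G$ and $0<\delta\le\Delta/G$. Algorithm 1 with $x=x^0$, $\mu=2G/\delta$ and $M\ge G\delta/4$ returns a $(\delta,\epsilon)$-stationary point after at most*

$$13000\,\Lambda_\mu\frac{G^3\Delta}{\delta\epsilon^4}\ \ f\text{-calls}\qquad\text{and}\qquad 11\,\frac{G\Delta}{\delta\epsilon^2}\ \ h\text{-calls}.$$

*Here $\Lambda_\mu=1$ if $2\rho\delta\le G$.*

(ii) *Put $\delta_k=2G/\mu_k$. For all large $k$, iteration $k$ of Algorithm 2 finds a $(\delta_k,\epsilon_k)$-stationary point. The total numbers of calls up to then are $O(G^3\Delta/(\delta_k\epsilon_k^4))$ and $O(G\Delta/(\delta_k\epsilon_k^2))$, with absolute constants. No knowledge of $G$, $\rho$ or $\Delta$ is needed.*

*Proof* Consider any run of Algorithm 1 with $F(x)\le F(x^0)$, $\epsilon\le G$ and $G^2/(2\mu)\le M$. By (2), it does not abort, and $\Phi_\mu\ge\inf F-G^2/(2\mu)$. By Lemma 2(i), the number of centers is at most

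$$1+\frac{4\mu\Delta+2G^2}{\epsilon^2}\le\frac{4\mu\Delta+3G^2}{\epsilon^2}.\tag{10}$$

Each center costs one $h$-call and, by Lemmas 1 and 2(iii), at most $(1100G^2/\epsilon^2+4)\Lambda_\mu$ $f$-calls. On return, $\|v\|\le G+\epsilon\le2G$. So Lemma 2(ii) gives $s\in\partial_{2G/\mu}f(y)$. This proves (i).

For (ii), all but finitely many runs satisfy these conditions together with $\mu_j\ge4\rho$ and $\mu_j\Delta\ge G^2$. Sum (10) over these runs, using $\sum_{j\le k}\mu_j\le2\mu_k$ and $\epsilon_j\ge\epsilon_k$. The remaining runs and Step 2 add $O(1+k^2)=o(\mu_k)$ calls. □

## 5 Lower complexity bounds

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Let*

$$17\le\log_2\frac{\Delta}{G\delta}\le2^{-16}\,\frac G\epsilon.\tag{11}$$

*Consider a possibly randomized method that makes at most $n_f$ $f$-calls and $n_h$ $h$-calls, where $n_f$ and $n_h$ are finite and independent of the dimension. Suppose that, on every problem in $\mathcal P(G,0,\Delta)$, its output is within distance $\delta$ of a $(\delta,\epsilon)$-stationary point with probability at least $1/2$. Then*

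$$n_f\ge c\,\frac{G^3\Delta}{\delta\epsilon^4}\qquad\text{and}\qquad n_h\ge c\,\frac{G\Delta}{\delta\epsilon^2}.$$

Query points and proximal parameters are unrestricted. For fixed $G$, $\Delta$ and $a>0$, condition (11) holds with $\delta=\epsilon^a$ for all small $\epsilon$.

The hard problem is a chain of $N$ gates. Opening an ordinary gate requires order $q^2$ coordinates, which $f$-calls reveal one at a time. Long proximal steps are diverted into directions already known. The notation below is local to this section.

### 5.1 The construction

Let $q\ge2^{12}$ be a power of two, let $m=q^2$, and let $N$ be a multiple of $4$ with $m\le N\le2^{q/64}$. For $l\ge0$, set

$$R_l=4^l2^{-11}q,\qquad W_l=qR_l/128,\qquad r_0=R_0/8,\qquad\delta_0=r_0/4=2^{-16}q.$$

The $W_l$ are even integers. Let $L$ be the least index with $W_L>N$; then $L\le q/128$.

For $1\le j\le N$, let $\sigma_j=R_l$, where $l$ is the largest index with $W_l\mid j$. If there is no such index, let $\sigma_j=0$; this is the case for odd $j$. Put

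$$a_j=\sum_{j'=1}^j(5+\sigma_{j'}),\qquad [j]_l=W_l\lfloor j/W_l\rfloor .$$

Since $\sum_{l<L}R_l/W_l\le1$, counting the multiples of each $W_l$ gives, for $l\le L$,

$$a_N\le6N,\qquad a_j-a_{[j]_l}\le6W_l,\qquad a_j-a_{j-W_l}\le6W_l+\sigma_j\ \text{ if }W_l\mid j.\tag{12}$$

Write the points of $\mathbb R^D$, $D=1+m+N(m+2)$, in the order

$$x=(r,t,c_1,u_1,w_1,\dots,c_N,u_N,w_N),\qquad r,c_j,u_j\in\mathbb R,\quad t,w_j\in\mathbb R^m.$$

**The convex term.** Let $\bar w_j=q^{-1}\sum_iw_{ji}$, $\Theta=\{\theta\in[0,1]^N:\|\theta\|\le q\}$, and $\beta_{ki}=1-\frac{(k-1)m+i}{Nm}$. Define

$$\phi(x)=\max_{1\le k\le N,\ 1\le i\le m,\ \theta\in\Theta}\Big\{\sum_{j<k}\theta_j(u_j-\bar w_j)+\theta_k(u_k-qw_{ki})+\beta_{ki}\Big\},\tag{13}$$

$$f_0(x)=2\big(\phi(x)+\|t\|_1+q|r|\big).$$

The slopes in (13) have norm at most $\sqrt3q$, so $f_0$ is convex and $5q$-Lipschitz. Taking $k=N$ and averaging over $i$ gives

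$$\phi(x)\ge\max_{\theta\in\Theta}\langle\theta,u-\bar w\rangle\ge\|(u-\bar w)_+\|.\tag{14}$$

**The proximable term.** Gate $j$ is *open* if $c_j\ge\sigma_j$ and at least $m/16$ entries of $w_j$ are at least $1/q$. Let $\nu=\nu(x)\in\{0,\dots,N\}$ be the largest integer such that gates $1,\dots,\nu$ are open. Define

$$Q(x)=-a_\nu-\min\{u_{\nu+1},5\}-\min\{c_{\nu+1},\sigma_{\nu+1}\},$$

$$Q_l(x)=-a_{[\nu]_l}+qr_0-q\min\{|r|,R_l\},\qquad K=\min\{Q,Q_0,\dots,Q_L\},$$

where the two minima in $Q$ are omitted if $\nu=N$. Let $T(x)$ be the sum of the $m$ largest entries of the list

$$u_1-1,\dots,u_N-1,\ |t_1|,\dots,|t_m|.$$

Put $\omega_j=\|(w_j-q^{-1}\mathbf 1)_+\|$, $\omega=\sum_j\omega_j$ and $X=\{x:c,u,w\ge0\}$, and set

$$h_0=\iota_X+K-T+2\omega.$$

The function $\nu$ is upper semicontinuous. On $X$ we have $Q\le-a_\nu$, and $Q\ge-a_{\nu+1}$ if $\nu<N$. It follows that $h_0$ is lsc.

Let $A=\phi+\|t\|_1+q|r|+\omega\geq 0$, so that $f_0+2\omega=2A$. We have $u_j-1\le u_j-\bar w_j+\omega_j$, and $\Theta$ contains every $0$–$1$ vector with at most $m$ ones. Hence (14) and the bound $K\ge-a_N-q|r|$ give

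$$T+q|r|\le A,\qquad f_0+h_0\ge-a_N\ge-6N.\tag{15}$$

### 5.2 Stationary points

**Lemma 3** *Let $x\in X$, $\nu(x)<N$, $s\in\partial_{2\delta_0}f_0(x)$ and $v\in\hat\partial h_0(x)$. Then $\|s+v\|\ge1/4$. Moreover, $\langle s+v,\hat x-x\rangle\le2m$ for some $\hat x$ in a bounded set depending only on $q$ and $N$.*

*Proof* Define $x'$ by $r'=0$, $t'=0$, $c'=c$, $w'_{ji}=\min\{w_{ji},1/q\}$ and $u'_j=\min\{u_j,\bar w'_j\}$. Put $d=x'-x$. Since $0\le u_j-u_j'\le(u_j-\bar w_j)_++\omega_j$, inequality (14) gives $\|d\|\le2A(x)$. Also $f_0(x')\le4$. By convexity and the Lipschitz bound,

$$\langle s,d\rangle\le4-f_0(x)+20q\delta_0.$$

On passing from $x$ to $x+\tau d$, $0\le\tau\le1$, no gate changes, and $K$ rises by at most $\tau(5+q|r|)$. The term $T$ falls by at most $\tau(T(x)+m)$, and $\omega$ is multiplied by $1-\tau$. By (15), $\langle v,d\rangle\le5+m+A(x)-2\omega(x)$. Since $9+20q\delta_0\le m$, we obtain

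$$\langle s+v,d\rangle\le2m-A(x).\tag{16}$$

Let $\hat x$ be $x'$ with each $c_j$ replaced by $\min\{c_j,\sigma_j\}$. The function $f_0$ does not depend on $c$, and $h_0$ is constant on the segment from $x$ to $x+\hat x-x'$. So (16) proves the second claim. It also proves the first when $A(x)\ge4m$.

Now let $A(x)<4m$, so that $T(x)<4m$. If $|r|\ge r_0$, the $r$-component of $s$ is $2q\operatorname{sign}r$, while $h_0$ is $q$-Lipschitz in $r$. Hence $\|s+v\|\ge q$.

On the remaining part of $X$, where $|r|<r_0$, we have $K=Q$. Put $k=\nu(x)+1$. If $c_k<\sigma_k$, increasing $c_k$ lowers $h_0$ at rate $1$, so $\|s+v\|\ge1$.

Otherwise, fewer than $m/16$ entries of $w_k$ are at least $1/q$. Increase $u_k$ at rate $1$ and every $w_{ki}$ at rate $1/q$. This direction has norm $\sqrt2$. The function $f_0$ is everywhere invariant along it, so it is orthogonal to $s$. For small steps the gates do not change, and $2\omega$ rises at rate at most $1/2$. If $u_k<5$, then $Q$ falls at rate $1$ and $T$ does not fall. If $u_k\ge5$, then $Q$ is constant, and $T$ rises at rate $1$, because $T<4m$ forces $u_k-1$ to be among the $m$ largest entries. Thus $\|s+v\|\ge1/(2\sqrt2)$. □

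We next rotate the problem and make distant queries uninformative. Let $\gamma=1/(8qNmD)$. Let $o\in\mathbb R^D$ have $r=0$, $t=0$ and all other coordinates equal to $\gamma$. For $U\in\mathbb R^{n\times D}$ with orthonormal columns, put $Vx=o+U^Tx$. For a radius $S>0$, define

$$f(x)=\max\{f_0(Vx),\,10q(\|x\|-S)\},\qquad h(x)=\min\{h_0(Vx),H(x)\},\tag{17}$$

$$H(x)=1+6q\min\{\|x\|,\,6S-\|x\|\}.$$

Then $f$ is convex and $10q$-Lipschitz, and $h$ is proper and lsc. We have $f(0)\le2$, $h(0)\le0$ and $f+H\ge0$. So (15) gives

$$F(0)-\inf F\le7N.\tag{18}$$

Since $T$ is $q$-Lipschitz and $T(o)=0$, there is $S'\ge3S$, depending only on $q$, $N$ and $S$, such that

$$h_0(Vx)\ge-a_N-qR_L-q\|x\|\ \text{ for all }x,\qquad H(x)<-a_N-qR_L-q\|x\|\ \text{ if }\|x\|\ge S'.\tag{19}$$

**Lemma 4** *If $S$ is large enough in terms of $q$ and $N$, every $(\delta_0,1/25)$-stationary point $x$ of problem* (17) *satisfies $\nu(Vx)=N$ and $\|x\|\le S'$.*

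*Proof* The set on which $\nu(Vx)<N$ or $\|x\|>S'$ is open. It suffices to prove $\|s+v\|\ge1/20$ on this set for $s\in\partial_{2\delta_0}f(x)$ and $v\in\hat\partial h(x)$. Limiting subgradients are then covered because $\partial_{\delta_0}f(x)\subseteq\partial_{2\delta_0}f(\tilde x)$ for $\tilde x$ near $x$.

Write $s=(1-\alpha)Us_0+\alpha s_1$, with $\alpha\in[0,1]$ and $s_0\in\partial_{2\delta_0}f_0(Vx)$. Here $s_1$ is a convex combination of vectors $10qz/\|z\|$ with $z\in B(x,2\delta_0)$. We can take $\alpha=0$ if $\|x\|<S-2\delta_0$ and, for large $S$, $\alpha=1$ if $\|x\|\ge3S$. When $\alpha>0$, the difference $s_1-10qx/\|x\|$ tends to zero uniformly as $S\to\infty$.

Suppose that $h(x)=H(x)$. Then $x\ne0$ and $v\in\hat\partial H(x)$, which excludes $\|x\|=3S$. Put $e=x/\|x\|$. If $\|x\|<3S$, then $\langle s+v,e\rangle\ge6q-5q$. If $\|x\|>3S$, then $\langle s+v,e\rangle\ge9q-6q$.

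Otherwise, $\|x\|<S'$ by (19), so $\nu(Vx)<N$. Moreover, $v=Uv_0$ with $v_0\in\hat\partial h_0(Vx)$. Lemma 3 gives

$$\|s+v\|\ge\tfrac14-15q\alpha.$$

If $\alpha>0$, take $\hat x$ from Lemma 3 and put $d=U(\hat x-o)-x$. Then $U^Td=\hat x-Vx$. For large $S$, we have $\|d\|\ge600m$ and $\langle s_1,d\rangle\le-9q\|d\|$. Therefore $\langle s+v,d\rangle\le2m-4q\alpha\|d\|$, and

$$\|s+v\|\ge4q\alpha-\tfrac1{300}.$$

Adding the two bounds with weights $4$ and $15$ gives $\|s+v\|\ge1/20$. □

### 5.3 Information revealed by one call

For $0\le i\le m$, let $E(k,i)\subseteq\mathbb R^D$ be the coordinate subspace corresponding to $r$, $t$, the first $k-1$ blocks, and $c_k,u_k,w_{k1},\dots,w_{ki}$. A point is *small outside* $E(k,i)$ if all its other coordinates lie in $[0,2\gamma]$. Put $i^+=\min\{i+1,m\}$.

**Lemma 5** *Let $\xi$ be small outside $E=E(k,i)$.*

(i) *The maximum* (13) *at $\xi$ is attained only by index pairs that are lexicographically at most $(k,i^+)$.*

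(ii) *Let $k$ be odd and $i\le m/32$. Then $\operatorname{prox}_\mu h_0(\xi)$ meets $\xi+E$ for every $\mu>0$. The values of $h_0$ on $\xi+E$ do not depend on the coordinates of $\xi$ outside $E$.*

*Proof* (i) First set the outside coordinates to zero. The linear part of a piece $(k',i',\theta)$ with $k'>k$ is then the average of those of the pieces $(k,i'',\theta)$, $1\le i''\le m$. For $i''\ge i^+$, the latter coincide. Because of the offsets $\beta$, every piece after $(k,i^+)$ lies at least $1/(Nm)$ below some piece up to $(k,i^+)$. Restoring the outside coordinates changes each piece by at most $2\gamma q\sqrt{3D}<1/(2Nm)$.

(ii) On $\xi+E$, gate $k$ is closed, the outside entries $u_j-1$ are negative, and the outside entries of $w$ do not contribute to $\omega$. This proves the last assertion.

Take $y\in\operatorname{prox}_\mu h_0(\xi)$. Below, unmarked coordinates are those of $y$, and $\nu=\nu(y)$. Fix a set of $m$ list entries whose sum is $T(y)$. To each selected entry $u_j-1$ with $j>k$, assign a different unselected entry $|t_{i'}|$. This is possible because $t$ has $m$ entries.

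Form $y'\in X\cap(\xi+E)$ as follows. Replace the outside coordinates of $y$ by those of $\xi$. Replace each assigned $t_{i'}$ by the corresponding coordinate of $\xi$, moved away from zero by $(u_j-1)_+$. This displacement is no larger than the removed displacement of $u_j$. Thus

$$T(y')\ge T(y),\qquad\omega(y')\le\omega(y),\qquad\|y'-\xi\|^2\le\|y-\xi\|^2-\Sigma,$$

where $\Sigma$ is the sum of squares of the outside $c$- and $w$-coordinates of $y-\xi$. The point $y'$ is therefore also a proximal point, provided that

$$K(y')-K(y)\le\tfrac\mu2\Sigma.\tag{20}$$

If $\nu<k$, then $K(y')=K(y)$. So let $\nu\ge k$, in which case $\nu(y')=k-1$. Put $b=(\min\{c_{\nu+1},\sigma_{\nu+1}\}-1)_+$, or $b=0$ if $\nu=N$. Each of $w_k,\dots,w_\nu$ has at least $m/32$ outside entries that are at least $1/q$. Since $2\gamma\le1/(4q)$ and $\sigma_k=0$,

$$\Sigma\ge\frac{\nu-k+1}{64}+\frac12\sum_{j=k}^\nu\sigma_j^2+b^2.\tag{21}$$

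Call $l\in\{0,\dots,L\}$ *reachable* if $\mu R_l\le q$. For such $l$, compare $y$ with the following point. Its $r$-coordinate is that of $\xi$, moved away from zero by $R_l$. If $b>0$, its coordinate $c_{\nu+1}$ is that of $\xi$. Its other coordinates are those of $y$. This change preserves $\nu$, $T$ and $\omega$. Minimality of $y$ and (12) give

$$K(y)+\tfrac\mu2b^2\le-a_{[\nu]_l}+qr_0-qR_l+\tfrac\mu2R_l^2\le-a_\nu+qr_0-\tfrac38qR_l.\tag{22}$$

*Case* 1: $K(y)=Q_l(y)$. If $l=L$, then $Q_L(y')=Q_L(y)$, and (20) holds. If $l<L$, then $K(y)\ge-a_\nu+qr_0-\frac14qR_{l+1}$. By (22), $l+1$ is not reachable, so $\mu R_l>q/4$. For each multiple $j$ of $W_l$ in $[k,\nu]$, we have $\sigma_j\ge R_l$, and hence

$$a_j-a_{j-W_l}\le6W_l+\sigma_j\le\tfrac q{16}\sigma_j\le\tfrac\mu4\sigma_j^2.$$

The left sides sum to $Q_l(y')-Q_l(y)$. Thus (21) implies (20).

*Case* 2: $K(y)=Q(y)$. Then $K(y)\ge-a_\nu-6-b$. Suppose that some index is reachable, and let $l$ be the largest. If $l=L$, then $b\le R_L$. If $l<L$, then $b-\frac\mu2b^2\le1/(2\mu)\le2R_l/q$. In both cases $b-\frac\mu2b^2\le R_l$. Since $r_0\le R_l/8$, inequality (22) gives $qR_l/4\le6+R_l$, which is false.

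So no index is reachable, and $\mu>q/R_0=2^{11}$. Using $\sigma\le\frac\mu4\sigma^2+\frac1\mu$, we get

$$K(y')-K(y)\le\sum_{j=k}^\nu(5+\sigma_j)+6+b\le12(\nu-k+1)+\frac\mu4\Big(\sum_{j=k}^\nu\sigma_j^2+b^2\Big).$$

As $\mu/128>12$, (21) again implies (20). □

### 5.4 Proof of Theorem 3

We first treat problem (17), with $S$ as in Lemma 4, starting point $0$ and accuracy $(\delta_0,1/25)$.

*The oracles.* An $f$-call returns the gradient of the radial term if that term is strictly larger. Otherwise it uses the lexicographically first maximizer in (13), with $\operatorname{sign}0=0$ for the absolute values.

An $h$-call at $(x,\mu)$ returns the lexicographically first proximal point of $H$ if $e_\mu H(x)\le e_\mu h_0(Vx)$. Otherwise it returns $x+U(y-Vx)$, with $y\in\operatorname{prox}_\mu h_0(Vx)$. Here $y$ is chosen so that the last nonzero coordinate of $y-Vx$ comes as early as possible, with ties broken lexicographically. These are valid semialgebraic selections, so they are measurable.

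If $\|x\|>S'$, neither answer depends on $U$. For $f$, the radial term is strictly larger. For $h$, (19) gives $h_0(Vz)>H(z)$ if $\|z\|\ge\|x\|$, and $h_0(Vz)>H(x)$ if $\|z\|<\|x\|$. Hence $h(x)=H(x)$ and $e_\mu H(x)\le e_\mu h_0(Vx)$.

*The state of a run.* Attach to a run a state $(k,i)$, initially $(1,0)$. An $f$-call changes it to $(k,i^+)$. An $h$-call leaves it unchanged if $i\le m/32$, and otherwise changes it to $(k+2,0)$. Suppose that

$$n_f\le Nm/128\qquad\text{or}\qquad n_h<N/4.\tag{23}$$

Each increase of $k$ requires more than $m/32$ $f$-calls and one $h$-call. Therefore $k<N/2$ throughout the run.

Call the column $U_j$ *hidden* if coordinate $j$ is outside $E(k,i)$ for the current state. Call a query or output $x$ *exceptional* if $\|x\|\le S'+\delta_0$ and $|\langle U_j,x\rangle|>\gamma$ for a column that is hidden when $x$ is produced. By Lemma 5 and the choice of oracles, the answer to a nonexceptional query can be computed without the columns that remain hidden after the call.

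*Random rotation.* Draw $U$ uniformly, and fix the random seed of the method. Define an auxiliary run with the same limits on calls. For queries with $\|x\|\le S'$, it restricts (13) to pairs up to $(k,i^+)$ in an $f$-call, and it replaces the still hidden coordinates of $Vx$ by $\gamma$ in an $h$-call. Other queries receive their true answers. The true and auxiliary runs agree up to and including the first exceptional point.

In the auxiliary run, the event that $U_j$ is hidden when the $\ell$th point is produced is determined by $U_1,\dots,U_{j-1}$. On this event, so is the point $x$ itself. Given these columns, $U_j$ is uniform on the unit sphere of their orthogonal complement. The conditional mean of $\langle U_j,x\rangle^2$ is thus at most $\|x\|^2/(n-D)$. By Markov's inequality and a union bound, an exceptional point occurs with probability at most

$$\frac{(n_f+n_h+1)D(S'+\delta_0)^2}{\gamma^2(n-D)},$$

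which is less than $1/2$ for large $n$.

Suppose that no exceptional point occurs, and let $x$ be the output. If $\|x\|>S'+\delta_0$, the method fails by Lemma 4. Otherwise, all $w$-coordinates of $Vx$ in the last $N/2$ blocks are at most $2\gamma$. The distance from $Vx$ to $\{\nu=N\}$ is then at least $\sqrt{N/64}\ge q/8>\delta_0$, and the method again fails by Lemma 4. Averaging over the seed, we find a matrix $U$ for which the success probability is below $1/2$. So (23) is impossible for a successful method.

*Scaling.* Let $q$ be the largest power of two not exceeding $G/(250\epsilon)$. Let $N$ be the largest multiple of $4$ not exceeding $2^{-24}q\Delta/(\epsilon\delta)$. Condition (11) gives $q\ge2^{12}$ and $2^{17}\le\Delta/(G\delta)\le2^{q/128}$. Hence

$$q^2\le N\le q^2\frac{\Delta}{G\delta}\le2^{q/64},$$

as the construction requires. With $\lambda=\delta/\delta_0$, replace $f$ and $h$ by $25\epsilon\lambda f(\cdot/\lambda)$ and $25\epsilon\lambda h(\cdot/\lambda)$. The Lipschitz constant becomes $250q\epsilon\le G$. By (18), the initial gap is at most $175N\epsilon\lambda\le\Delta$. The accuracy $(\delta_0,1/25)$ becomes $(\delta,\epsilon)$, and oracle calls correspond one to one.

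We conclude that $n_f>Nq^2/128$ and $n_h\ge N/4$. Since $q>G/(500\epsilon)$ and $N\ge2^{-25}q\Delta/(\epsilon\delta)$, the theorem follows. □

*Remark* 1 Under (11) and $2\rho\delta\le G$, Theorems 2 and 3 determine both oracle complexities on $\mathcal P(G,\rho,\Delta)$ up to absolute constants. If both $f$ and $h$ are convex, the method of [4], run with modulus $\epsilon/(2\delta)$, performs the task of Theorem 3 with $O(G^2\Delta/(\delta\epsilon^3))$ subgradients. Nonconvexity of $h$ alone therefore costs a factor of order at least $G/\epsilon$. We make no claim of optimality outside (11) or in fixed dimension.
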